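\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{times}
\usepackage{amsmath}
\usepackage{amssymb}

\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\sign}{sign}

\title{\LARGE \bf Variation-diminishing regularization of sliding mode control for sampled integrator chains of any order}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{rem}{Remark}
\newtheorem{assum}{Assumption}

\maketitle \thispagestyle{empty} \pagestyle{empty}

\begin{abstract}
Smoothing or sampling a sliding mode law can destroy its finite-time convergence and create overshoots. We give a regularization for any feedback that brings a chain of $n$ integrators to rest in finite time under matched disturbances bounded by $D_0$. For every sampling period $h$ and margin $\eta\in(0,1]$, it is a dynamic zero-order-hold controller, which integrates a model of the given loop and admits disturbances $d$ up to $D_0/(1+\eta)$. The control has no larger amplitude, energy or total variation than that of the model. The plant output is a spline with no more overshoots than the model output, also between samples, plus a residual of order $h^n\eta^{1-n}\|d\|_\infty$ that vanishes in finite time for constant $d$. This order is optimal in both $h$ and $\eta$. For bounded laws, sufficiently fast unmodeled linear actuators cause no self-sustained chattering, and in the unperturbed case there is also a memoryless version.
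\end{abstract}

\section{Introduction}
\label{sec:1}

Higher order sliding mode controllers reject bounded matched disturbances exactly and in finite time \cite{levant2005h}. The quasi-continuous ones switch only at the origin \cite{levant2005}. Some designs also prevent the output from crossing its set point, see \cite{polyakov2023} for integrator chains and \cite{ruderman2025a,ruderman2025c} for the perturbed double integrator. These guarantees concern an ideal loop, whose control can change infinitely fast. With sampling or actuator dynamics the loop chatters.

Ruderman and Efimov \cite{ruderman2025b} asked for a regularization of their law \cite{ruderman2025a} that removes the chattering, is easy to discretize, and keeps the essential properties of the ideal loop. They bound its denominator away from zero and show strong integral input-to-state stability. The two properties that distinguish the law do not survive this step. The regularized loop is locally Lipschitz, so it does not converge in finite time. Its linearization is an undamped oscillator, so every nonzero unperturbed solution overshoots infinitely often.

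Discretizations that do keep finite-time convergence are known for particular algorithms. They include the discrete-time sliding modes of \cite{drakunov1989}, the implicit method \cite{acary2010,brogliato2021}, and the consistent discretization of a family of homogeneous controllers \cite{polyakov2022}. Low-chattering schemes are given in \cite{hanan2021}. The recent work \cite{zapf2026} proves global finite-step capture with third-order accuracy for two gain designs of a PID-like algorithm. To our knowledge, no available method applies to an arbitrary given law and keeps its amplitude and its absence of overshoot.

This paper provides such a method for every order and every sampling period. Overshoot and chattering are both oscillations, one of the output and one of the input, and Schoenberg's spline operator \cite{schoenberg1967} increases neither. It also maps every trajectory of an integrator chain to a trajectory with piecewise constant input. However, it introduces a delay, so it cannot simply be inserted into the loop. We compensate that delay entirely in the disturbance channel of a model, by a filter whose gain is arbitrarily close to one. The control channel then remains a positive average.

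Several ingredients have precedents. Running the ideal law on an auxiliary system is the idea of control with a guide \cite{krasovskii1988}, of observer-based chattering suppression \cite{bondarev1985}, and of proxy-based control \cite{kikuuwe2010}. Delay compensation without steady-state error is classical \cite{watanabe1981}, and cascaded moving averages are used in open-loop trajectory planning \cite{biagiotti2012}. The contribution here is an exact closed-loop decomposition, with constants independent of the feedback and of the initial state, together with its consequences and a matching lower bound.

Section \ref{sec:2} recalls the required facts on splines. The regularization and its analysis are in Section \ref{sec:3}, where Theorem \ref{thm:main} is the central statement. Section \ref{sec:4} applies it to the law of \cite{ruderman2025a}, and Section \ref{sec:5} concludes.

\subsection*{Problem statement}

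The plant is
\begin{equation}
y^{(n)}(t)=u(t)+d(t),\quad t\geq0,\label{eq:plant}
\end{equation}
with state $x=(y,\dot y,\dots,y^{(n-1)})$, $n\geq1$, and an unknown essentially bounded $d$. The control is held constant: $u(t)=u_j$ on $[jh,(j+1)h)$.

A feedback $K$ is given. It may be set-valued, unbounded and non-homogeneous. It defines the \emph{ideal loop}
\begin{equation}
\xi^{(n)}=v+\hat d,\quad v\in K(X),\quad X=(\xi,\dots,\xi^{(n-1)}),\label{eq:ideal}
\end{equation}
whose solutions $X$ are locally absolutely continuous.

\begin{assum}\label{as:1}
There are $\mathcal X\subset\mathbb R^n$, $D_0\geq0$ and $T:\mathcal X\to\mathbb R_+$ such that, for all $X(0)\in\mathcal X$ and $\|\hat d\|_\infty\leq D_0$, the loop \eqref{eq:ideal} has a solution, every solution can be continued to $\mathbb R_+$, and $X(t)=0$ for $t\geq T(X(0))$.
\end{assum}

We seek a controller for \eqref{eq:plant} that inherits the transient behavior of \eqref{eq:ideal} and whose control afterwards varies hardly more than $d$ does. It will use $x(0)$ and, from then on, only the output samples $y(jh)$.

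\subsection*{Notation}
\begin{itemize}
\item $\Var(f;I)$ and $\osc(f;I)$ are the essential total variation and the essential oscillation of $f$ on $I$.
\item $S(f;I)$ is the number of sign changes of $f$ on $I$, zeros being ignored. For a sequence we write $S(p)$.
\item $y_j=y(jh)$ and $\xi_j=\xi(jh)$. The backward shift is $(qa)_j=a_{j-1}$, and $\nabla=1-q$.
\item For a polynomial $P(q)$, $\|P\|_1$ is the sum of the moduli of its coefficients.
\item $C,C_0,C_1,C_2$ are positive constants that depend only on $n$.
\end{itemize}

\section{Preliminaries}
\label{sec:2}

Let $M_1$ be the indicator of $[0,1)$ and $M_{m+1}=M_m*M_1$. The B-spline $M_m$ is supported on $[0,m]$ and positive on $(0,m)$. Its Laplace transform is $\varphi(p)^m$, where $\varphi(p)=(1-e^{-p})/p$. The following facts are standard \cite{schoenberg1973,deboor2001}.

(B1) $\int M_m=1$, $\sum_jM_m(t-j)=1$, and $M_{m+1}'(t)=M_m(t)-M_m(t-1)$ almost everywhere. The $m$ integer shifts of $M_m$ that do not vanish on $(0,1)$ are linearly independent there.

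(B2) If $f^{(m-1)}$ is locally absolutely continuous, then
\[
\nabla^mf(j)=\int M_m(\tau)f^{(m)}(j-\tau)\,d\tau .
\]

(B3) The discrete and continuous moments of $M_m$ agree up to order $m-1$. That is, for every $\sigma\in\mathbb R$,
\[
\sum_jM_m(j-\sigma)e^{-p(j-\sigma)}=\varphi(p)^m+O(p^m),\quad p\to0 .
\]

(B4) The kernel $M_m(t-j)$ is totally positive in $(t,j)$ \cite{karlin1968}. Hence the function $\sum_jb_jM_m(t-j)$ has at most $S(b)$ sign changes, and for continuous $f$ the sequence $\int M_m(j-\tau)f(\tau)\,d\tau$ has no more sign changes than $f$.

We also use spline coordinates for the state. For every $x\in\mathbb R^n$ there is a unique vector $c(x)=(c_{-n},\dots,c_{-1})$ such that
\begin{equation}
s_0(t)=\sum_{j=-n}^{-1}c_jM_{n+1}(t/h-j)\label{eq:s0}
\end{equation}
satisfies $(s_0,\dots,s_0^{(n-1)})(0)=x$. Indeed, if these derivatives vanish, then on $[0,h]$ the function $s_0$ is a multiple of $t^n$, hence of $M_{n+1}(t/h)$, and (B1) gives $c=0$. So $x\mapsto c(x)$ is a linear bijection.

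\section{Main results}
\label{sec:3}

Define
\[
\Pi(q)=\sum_{i=1}^nM_{n+1}(i)\,q^i,\qquad \Pi(1)=\|\Pi\|_1=1 .
\]
Up to normalization, this is the numerator of the sampled plant \cite{astrom1984}. Extend $u$ and $d$ by zero to $t<0$, and extend $y$ by its Taylor polynomial of degree $n-1$ at $0$. Then \eqref{eq:plant} holds on $\mathbb R$.

The controller contains a copy of \eqref{eq:ideal}, called the \emph{model}, which is connected to the plant by
\begin{align}
a_j&=h^{-n}(\nabla^ny)_j-(\Pi u)_j,\label{eq:a}\\
\hat d(t)&=(Qa)_j,\qquad t\in[jh,(j+1)h),\label{eq:dhat}\\
u_j&=\int_0^nM_n(\tau)\,v\bigl((j-\tau)h\bigr)\,d\tau,\qquad j\geq0.\label{eq:u}
\end{align}
The polynomial $Q$ is chosen in Lemma \ref{lem:Q} below. The scheme is causal: $a_j$ is known at time $jh$, the model is then advanced by one period with constant $\hat d$, and this yields $u_{j+1}$.

The model is initialized by a \emph{prehistory}. This is a polynomial $\xi$ on $[-nh,0]$ with
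\begin{equation}
\xi_j=c_j(x(0)),\qquad j=-n,\dots,-1.\label{eq:pre}
\end{equation}
On $[-nh,0]$ we put $v=\xi^{(n)}$ and $\hat d=0$, and we start \eqref{eq:ideal} from the resulting state $X(0)$.

The \emph{standard prehistory} is the one of degree less than $n$. It has $v=0$. By (B3), it gives $X(0)=\varphi(hA)^{-n-1}x(0)$, where $A$ is the nilpotent system matrix of \eqref{eq:plant}. Thus $X(0)\to x(0)$ as $h\to0$, and $X(0)=x(0)$ if the plant starts at rest.

By (B2) and $M_n*M_1=M_{n+1}$, equations \eqref{eq:a} and \eqref{eq:u} can be rewritten as
\begin{align}
a_j&=\int_0^nM_n(\tau)\,d\bigl((j-\tau)h\bigr)\,d\tau,\label{eq:a2}\\
u_j&=h^{-n}(\nabla^n\xi)_j-(\Pi Qa)_j,\qquad j\geq0.\label{eq:u2}
\end{align}
In particular, $\hat d$ depends on $d$ alone. We study this linear channel first.

\subsection{Disturbance channel}

\begin{lemma}\label{lem:Q}
For every integer $N\geq1$ there is a polynomial $Q(q)=\sum_{i=0}^n\beta_iq^{iN}$ such that
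\begin{equation}
(1-q)^{n+1}\text{ divides }1-\Pi^2Q,\quad\|Q-1\|_1\leq C_0/N.\label{eq:Q}
\end{equation}
\end{lemma}

\begin{proof}
Near $p=0$ write $\Pi(e^{-p})^{-2}=1+\sum_{m\geq1}\psi_mp^m$. Put $q=e^{-p}$ and $z=1-q^N$, so that $p=-N^{-1}\ln(1-z)$. Substitution gives
\[
\Pi(q)^{-2}=1+\sum_{i=1}^n\alpha_iz^i+O(z^{n+1}).
\]
Each $\alpha_i$ is a fixed linear combination of $N^{-1},\dots,N^{-i}$. Take $Q=1+\sum_{i=1}^n\alpha_i(1-q^N)^i$. The first claim holds because $z$ has a simple zero at $q=1$. The second holds because $\|(1-q^N)^i\|_1=2^i$.
\end{proof}

Given $\eta>0$, fix $N$ with $\|Q-1\|_1\leq\eta$ and put
\[
\ell=nN+2n+1,\qquad L=\ell h .
\]
One may take $N=\lceil C_0/\eta\rceil$, and then $L\leq Ch/\eta$ for $\eta\leq1$. By \eqref{eq:a2},
\begin{equation}
\|\hat d\|_\infty\leq(1+\eta)\sup_j|a_j|\leq(1+\eta)\|d\|_\infty.\label{eq:gain}
\end{equation}

Define the \emph{residual} $e$ as the solution, with zero initial state, of
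\begin{equation}
e^{(n)}(t)=d(t)-(\Pi Qa)_j,\qquad t\in[jh,(j+1)h).\label{eq:e}
\end{equation}
Although it involves $n$ integrations, it has finite memory.

\begin{lemma}\label{lem:e}
For $i=0,\dots,n-1$ and all $t\geq0$,
\begin{equation}
|e^{(i)}(t)|\leq C_1\,h\,L^{n-1-i}\osc\bigl(d;[t-L,t]\bigr).\label{eq:ebound}
\end{equation}
\end{lemma}

\begin{proof}
By rescaling time we may take $h=1$. For $\sigma\in\mathbb R$ put $a^\sigma_j=M_n(j-\sigma)$ and
\[
r_\sigma(t)=\sum_j(\Pi Qa^\sigma)_jM_1(t-j),\qquad m_\sigma=\delta_\sigma-r_\sigma\,dt,
\]
where $\delta_\sigma$ is the unit mass at $\sigma$. The measure $m_\sigma$ is supported in $[\sigma,\sigma+\ell]$. Let $g_k(\cdot,\sigma)$ be its $k$-th primitive that vanishes to the left of $\sigma$. By \eqref{eq:a2}, \eqref{eq:e} and Fubini's theorem,
\begin{equation}
e^{(n-k)}(t)=\int g_k(t,\sigma)\,d(\sigma)\,d\sigma,\qquad k=1,\dots,n.\label{eq:kernel}
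\end{equation}

\emph{Support.} The transform $\tilde m_\sigma(p)=\int e^{-p(t-\sigma)}m_\sigma(dt)$ equals
\[
1-\varphi(p)\,(\Pi Q)(e^{-p})\sum_jM_n(j-\sigma)e^{-p(j-\sigma)} .
\]
By (B3), $\Pi(e^{-p})=\varphi(p)^{n+1}+O(p^{n+1})$. Therefore \eqref{eq:Q} gives
\begin{equation}
1-\varphi(p)^{n+1}(\Pi Q)(e^{-p})=O(p^{n+1}).\label{eq:match}
\end{equation}
Using (B3) again, $\tilde m_\sigma(p)=O(p^n)$. So $m_\sigma$ annihilates the polynomials of degree less than $n$. Hence, for $k\leq n$, $g_k(t,\sigma)=0$ unless $0\leq t-\sigma\leq\ell$.

\emph{Size.} Split $Q=1+(Q-1)$. The first term contributes to $r_\sigma$ a probability density supported in $[\sigma,\sigma+2n+1]$. The second contributes a function of $L^1$ norm at most $C_0/N$. Consequently
\[
|g_1(t,\sigma)|\leq\mathbf 1_{[0,2n+1]}(t-\sigma)+\frac{C_0}{N}\mathbf 1_{[0,\ell]}(t-\sigma).
\]
The integral of the right-hand side in either variable is at most $C_1=2n+1+(3n+1)C_0$. Integrating in $t$ gives $|g_k|\leq C_1\ell^{k-2}$ for $2\leq k\leq n$. Thus
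\begin{equation}
\int|g_k(t,\sigma)|\,d\sigma\leq C_1\ell^{k-1},\qquad k=1,\dots,n.\label{eq:l1}
\end{equation}

\emph{Constants.} Let $E(t)=\int_{\mathbb R}g_n(t,\sigma)\,d\sigma$. Since $\int a_j^\sigma\,d\sigma=1$ and $\Pi(1)Q(1)=1$, we have $E^{(n)}(t)=1-\int r_\sigma(t)\,d\sigma=0$. Being bounded, $E$ is constant. The identity $g_n(t+1,\sigma+1)=g_n(t,\sigma)$ yields
\[
E=\int_0^1\!\!\int_{\mathbb R}g_n(t,\sigma)\,dt\,d\sigma=\lim_{p\to0}p^{-n}\int_0^1\tilde m_\sigma(p)\,d\sigma .
\]
The last integral is exactly the left-hand side of \eqref{eq:match}, so $E=0$. Then $\int g_k(t,\sigma)\,d\sigma=E^{(n-k)}(t)=0$ for all $k\leq n$. We may therefore subtract any constant from $d$ in \eqref{eq:kernel}, and \eqref{eq:l1} gives the claim.
\end{proof}

\subsection{Inherited properties}

\begin{theorem}\label{thm:main}
Let Assumption \ref{as:1} hold and let $h,\eta>0$. Take any prehistory with $X(0)\in\mathcal X$ and any $d$ with $(1+\eta)\|d\|_\infty\leq D_0$. Then the loop \eqref{eq:plant}, \eqref{eq:a}--\eqref{eq:u} is defined for all $t\geq0$, the model is a solution of \eqref{eq:ideal} with $\|\hat d\|_\infty\leq D_0$, and the following holds.

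(i) \emph{Decomposition.} For all $t\geq0$,
\begin{equation}
y=s+e,\qquad s(t)=\sum_{j\geq-n}\xi_j\,M_{n+1}(t/h-j).\label{eq:dec}
\end{equation}
The residual $e$ satisfies \eqref{eq:ebound} and depends neither on $K$ nor on $x(0)$.

(ii) \emph{Output.} For $i=0,\dots,n-1$, the value $s^{(i)}(t)$ lies in the range of $\xi^{(i)}$ on $[t-(n+1)h,t]\cap[-nh,\infty)$. For every level $\rho\in\mathbb R$,
\[
S\bigl(s^{(i)}-\rho;[0,\infty)\bigr)\leq S\bigl(\xi^{(i)}-\rho;[-nh,\infty)\bigr).
\]

(iii) \emph{Control.} Every interval that contains the values of $v$ contains those of $u$. Moreover, for every convex $f:\mathbb R\to\mathbb R_+$,
\begin{gather*}
\int_0^\infty f(u)\,dt\leq\int_{-nh}^\infty f(v)\,dt,\\
\Var\bigl(u;[0,\infty)\bigr)\leq\Var\bigl(v;[-nh,\infty)\bigr).
\end{gather*}

(iv) \emph{Steady state.} Let $T_*=T(X(0))+(n+1)h$. Then $y=e$ on $[T_*,\infty)$, and for $t'\geq t\geq T_*$,
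\[
\Var\bigl(u;[t,t']\bigr)\leq(1+\eta)\Var\bigl(d;[t-L,t']\bigr).
\]
If $d$ is constant on $\mathbb R_+$, then $x=0$ and $u=-d$ for all $t\geq\max\{T_*,L\}$.
\end{theorem}

\begin{proof}
By \eqref{eq:gain} and Assumption \ref{as:1}, the model can be continued period by period, and it vanishes after $T(X(0))$.

Differentiating $s$ by (B1), we get for $0\leq i\leq n$ and $t\geq0$ (almost everywhere if $i=n$)
\begin{equation}
s^{(i)}(t)=\sum_{j\geq i-n}b^i_j\,M_{n+1-i}(t/h-j),\label{eq:ds}
\end{equation}
where $b^i_j=h^{-i}(\nabla^i\xi)_j$.

(i) By \eqref{eq:ds} and \eqref{eq:u2}, $s^{(n)}=u_j+(\Pi Qa)_j$ on the $j$-th period. By \eqref{eq:s0} and \eqref{eq:pre}, $s$ has the same initial state as $y$. So $y-s$ solves \eqref{eq:e} with zero initial state, and Lemma \ref{lem:e} applies.

(ii) The coefficients $b_j^0$ are samples of $\xi$. For $i\geq1$, (B2) gives
\[
b^i_j=\int_0^iM_i(\tau)\,\xi^{(i)}\bigl((j-\tau)h\bigr)\,d\tau .
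\]
Thus \eqref{eq:ds} is a convex combination of averages of the continuous function $\xi^{(i)}$ over the stated window. Both operations reproduce constants, and by (B4) neither increases the number of sign changes.

(iii) By \eqref{eq:u}, $u_j$ is a sample of the convolution of $v$ with a probability density. This gives the statements on range and variation. The integral bound follows from Jensen's inequality in \eqref{eq:u}, summed over $j$ by means of $\sum_jM_n(j-\tau)=1$.

(iv) For $t\geq T_*$ the window in (ii) lies where $\xi=0$, so $s(t)=0$. With $j=\lfloor t/h\rfloor$ we also have $(\nabla^n\xi)_j=0$. Hence \eqref{eq:u2} becomes
\begin{equation}
u_j=-(\Pi Qa)_j.\label{eq:steady}
\end{equation}
By \eqref{eq:a2}, this is a sample of the convolution of $d$ with a kernel of $L^1$ norm at most $1+\eta$, supported in $[0,L-h]$. The variation bound follows. The last statement follows from \eqref{eq:ebound} and \eqref{eq:steady}.
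\end{proof}

For $d=0$ we have $y=s$. Then any bound on the position, velocity or a higher derivative of the model, and any monotonicity, passes exactly to the plant, however large $h$ is. A fixed-time bound $\sup T<\infty$ passes with the addition of $(n+1)h$. With $\eta\leq1$ and $N=\lceil C_0/\eta\rceil$, the error under a disturbance satisfies
\begin{equation}
|y(t)|\leq C\,\eta^{1-n}h^n\|d\|_\infty,\qquad t\geq T_*.\label{eq:acc}
\end{equation}
If $d$ is also Lipschitz, \eqref{eq:ebound} improves the ultimate error to $O(h^{n+1})$ without retuning.

\begin{rem}
The finite-time stability of a bounded homogeneous sliding mode loop persists under a small increase of the disturbance bound \cite{levant2005h}. For such laws a small $\eta$ therefore retains the whole disturbance range for which they were designed.
\end{rem}

\begin{rem}
The model samples are determined by finitely many past plant data. Let $H=(1-\Pi^2Q)/(1-q)^n$, which is a polynomial. With the standard prehistory,
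\[
\xi_j=(\Pi Qy)_j+h^n(Hu)_j .
\]
To see this, extend the prehistory to all $t<0$. By \eqref{eq:a} and \eqref{eq:u2}, $\nabla^n$ annihilates the difference of the two sides. For $j<0$ that difference is zero, since there $u=0$, $y=\Pi\xi$ and $\nabla^n\xi=0$.
\end{rem}

\subsection{Absence of overshoot under disturbances}

If the model keeps its sign, the plant overshoots by at most $\sup|e|$. A shift of the set point removes this overshoot, and a suitable prehistory covers all initial states. We state the case $y(0)>0$; the other is symmetric.

\begin{theorem}\label{thm:nos}
Let Assumption \ref{as:1} hold with $\mathcal X\supset\{X:\xi>0\}$, and let every ideal solution with $\xi(0)>0$ and $\|\hat d\|_\infty\leq D_0$ satisfy $\xi\geq0$. Let $D\geq0$, $(1+\eta)D\leq D_0$ and $\vartheta=2C_1hL^{n-1}D$. Apply the scheme to the output $y-\vartheta$. For every $h>0$ and every $x(0)$ with $y(0)>0$ there is a prehistory such that, for all $\|d\|_\infty\leq D$,
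\[
y(t)\geq0\quad(t\geq0),\qquad y(t)\leq2\vartheta\quad(t\geq T_*).
\]
For fixed $x(0)$ and $N$, the standard prehistory suffices when $h$ is small.
\end{theorem}

\begin{proof}
Take the prehistory of degree at most $n$ that satisfies \eqref{eq:pre} for the shifted state and has a prescribed value $\xi_0>0$ at $t=0$. Then $\xi_j\geq0$ for $j\geq0$, and \eqref{eq:dec} gives
\[
y(t)\geq\vartheta+e(t)+s_0(t)+\xi_0M_{n+1}(t/h),
\]
where $s_0$ from \eqref{eq:s0} does not depend on $\xi_0$. By \eqref{eq:ebound}, $|e|\leq\vartheta$. Since $s_0=0$ on $[nh,\infty)$, we get $y\geq0$ there. Also $y=\vartheta+e\leq2\vartheta$ after $T_*$.

On $[0,h]$ we have $|e(t)|\leq Dt^n/n!$, and $\vartheta+s_0(0)=y(0)>0$. So $\vartheta+e+s_0>0$ on some $[0,t_0]$, with $t_0>0$ independent of $d$ and $\xi_0$. On $[t_0,nh]$ the factor $M_{n+1}(t/h)$ has a positive minimum, so a large $\xi_0$ makes $y\geq0$ there too.

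Finally, as $h\to0$ we have $\vartheta\to0$, and the standard prehistory tends to $y(0)$ uniformly on $[-nh,0]$. For small $h$ all $\xi_j$ are then nonnegative, and $y\geq\vartheta+e\geq0$.
\end{proof}

For $D=0$ there is no shift, and the origin is reached in finite time without overshoot. Theorem \ref{thm:low} below shows that a shift is unavoidable when $D>0$.

\subsection{Unmodeled actuators}

Let the true plant be
\begin{equation}
y^{(n)}=\lambda*u+d,\label{eq:act}
\end{equation}
where $\lambda$ is an unknown finite signed measure on $\mathbb R_+$. This covers stable linear actuators initially at rest, delays, and constant gain errors. Put
\[
\kappa=|\lambda(\mathbb R_+)-1|+\frac2h\int t\,|\lambda|(dt).
\]
For a first-order lag with time constant $\tau$, or a delay $\tau$, this is $\kappa=2\tau/h$.

\begin{theorem}\label{thm:act}
Let Assumption \ref{as:1} hold, let the values of $K$ lie in $[-U,U]$, and use the standard prehistory with $X(0)\in\mathcal X$. Suppose that
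\[
(1+\eta)(\|d\|_\infty+\kappa U)\leq D_0,\qquad(1+\eta)\kappa<1 .
\]
Then the unchanged controller applied to \eqref{eq:act} satisfies (i)--(iii) of Theorem \ref{thm:main}, except that $e$ is now generated by $d+\lambda*u-u$. Moreover $y=e$ after $T_*$, and there is $B<\infty$ such that for all $t$
\[
\Var\bigl(u;[0,t]\bigr)\leq B+\frac{1+\eta}{1-(1+\eta)\kappa}\Var\bigl(d;[0,t]\bigr).
\]
If $d$ has bounded variation on $\mathbb R_+$, then $u$ converges and $x\to0$.
\end{theorem}

\begin{proof}
Regard $d_\lambda=d+\lambda*u-u$ as the disturbance in \eqref{eq:plant}. Then \eqref{eq:a2} gives $a=\bar a+F*u$, where $\bar a$ is the average \eqref{eq:a2} of $d$ and
\[
F_j=\int M_{n+1}(j-t/h)\,\lambda(dt)-M_{n+1}(j).
\]
Here $F_j=0$ for $j\leq0$. By (B1), $\sum_j|M'_{n+1}(j-\tau)|\leq2$, so
\[
\sum_j|M_{n+1}(j-\tau)-M_{n+1}(j)|\leq2\tau,\qquad\tau\geq0 .
\]
Hence $\sum_j|F_j|\leq\kappa$. Induction over the periods now gives $|u_j|\leq U$, $|a_j|\leq\|d\|_\infty+\kappa U$ and $|\hat d|\leq D_0$. The proof of Theorem \ref{thm:main} used the size of the disturbance only through this last bound, so it applies to $d_\lambda$.

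In particular, \eqref{eq:steady} holds for $j\geq J=\lceil T_*/h\rceil$. For $V_m=\sum_{j\leq m}|(\nabla u)_j|$ it gives
\[
V_m\leq2U(J+1)+(1+\eta)\Bigl(\sum_{j\leq m}|(\nabla\bar a)_j|+\kappa V_m\Bigr).
\]
The sum is at most $\|d\|_\infty+\Var(d;[0,mh])$, which proves the estimate. If $\Var(d;\mathbb R_+)<\infty$, then $d$, $u$ and $\lambda*u$ all converge. So $\osc(d_\lambda;[t-L,t])\to0$, and $x\to0$ by \eqref{eq:ebound}.
\end{proof}

\subsection{Optimality}

Call a controller \emph{sampled} if its control on $[jh,(j+1)h)$ is determined by $x(0),x(h),\dots,x(jh)$. It may be nonlinear, have unlimited memory and use any hold. The order $h^n$ below is classical \cite{levant1993}. What matters here is the dependence on the margin $U-D$.

\begin{theorem}\label{thm:low}
Consider any sampled controller for \eqref{eq:plant}, any $x(0)$ and any $D>0$.

(a) If $|u|\leq U$ with $U>D$, then for some $\|d\|_\infty\leq D$
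\[
\limsup_{t\to\infty}|y(t)|\geq C_2Dh^n\max\Bigl\{1,\Bigl(\frac D{U-D}\Bigr)^{n-1}\Bigr\}.
\]

(b) If $y\geq0$ for all $\|d\|_\infty\leq D$, then the response to $d=0$ satisfies $y_j\geq Dh^n/n!$ for all $j\geq1$.
\end{theorem}

\begin{proof}
Fix the history up to a sampling instant. The control on the next period is then fixed. Choosing $d=\pm D$ instead of $0$ on that period changes the final value of $y$ by $\pm Dh^n/n!$, and that of $y^{(n-1)}$ by $\pm Dh$. This proves (b). It also shows that one of the two choices gives $|y|\geq Dh^n/n!$.

Let $n\geq2$. One of the two choices gives $|y^{(n-1)}|\geq Dh$ at the end of the period. From then on let $d$ have modulus $D$ and the sign of this value. Then $y^{(n-1)}$ keeps its sign and has modulus at least $Dh/2$ for a time $\theta=Dh/(2(U-D))$. The $(n-1)$-th difference of $y$ with step $\theta/(n-1)$ shows that on this interval
\[
2^{n-1}\max|y|\geq\frac{Dh}2\Bigl(\frac\theta{n-1}\Bigr)^{n-1}.
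\]
Either maneuver takes finite time and can be repeated indefinitely, which proves (a).
\end{proof}

To compare this with \eqref{eq:acc}, note that for any $U>D_0$ some law bounded by $U$ satisfies Assumption \ref{as:1} on $\mathbb R^n$. Indeed, \cite[Theorem~1, Remark~2]{polyakov2023} gives a bounded feedback $k_0$ for the unperturbed chain and a proper positive definite $V\in C^1(\mathbb R^n\setminus\{0\})$ that decreases at a rate bounded away from zero. Replacing them by $\varepsilon k_0(X/\varepsilon)$ and $V(X/\varepsilon)$, we may assume $|k_0|\leq U-D_0$. The relay $v=-U\sign(\partial V/\partial X_n)$ then decreases $V$ at least as fast for all $|\hat d|\leq D_0$.

Now take $D_0=(1+\eta)D$ and $U=(1+2\eta)D$. By Theorem \ref{thm:low}(a), every sampled implementation of this law that keeps its amplitude has a worst-case error of at least $C_2(2\eta)^{1-n}h^nD$. So \eqref{eq:acc} is optimal up to a factor depending only on $n$.

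\subsection{Alternative regularization without memory}

For $d=0$ and bounded $K$, the model can be recovered from the current state at each step.

\begin{theorem}\label{thm:static}
Let $K$ be upper semicontinuous, with nonempty compact convex values in $[-U,U]$, and let Assumption \ref{as:1} hold with $\mathcal X=\mathbb R^n$. For every $h>0$ and $x\in\mathbb R^n$ there is an unperturbed ideal solution on $[-nh,\infty)$ with $\xi_j=c_j(x)$ for $j=-n,\dots,-1$. Moreover, there are maps $k_h:\mathbb R^n\to[-U,U]$, linear near the origin, such that for $d=0$ and $u_j=k_h(x(jh))$:

(a) the origin is stable and is reached in finite time from every state;

(b) $y$ has no more sign changes than any such ideal solution for $x(0)$;

(c) if $h\to0$ and $x_h\to x\neq0$, all limit points of $k_h(x_h)$ lie in $K(x)$.
\end{theorem}

\begin{proof}
The set $\mathcal V=\{v\in L^2(-nh,0):|v|\leq U\}$ is convex and weakly compact. For $v\in\mathcal V$, let $X_v$ be the state of the unique solution of $\xi^{(n)}=v$ with the $n$ prescribed values. The map $v\mapsto X_v$ takes weak convergence to uniform convergence. The measurable selections of $K(X_v(\cdot))$ form a nonempty convex subset of $\mathcal V$, and this correspondence has a weakly closed graph by the convergence theorem for differential inclusions \cite[Ch.~1]{aubin1984}. The Kakutani--Fan theorem gives a fixed point. It is an ideal solution on $[-nh,0]$, and Assumption \ref{as:1} continues it to rest.

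Call a sequence $p=(p_j)_{j\geq-n}$ a \emph{plan} if it is of one of two kinds:
\begin{itemize}
\item \emph{ideal}: it consists of the samples of an unperturbed ideal solution;
\item \emph{terminal}: $p_j=0$ and $|(\nabla^np)_j|\leq Uh^n$ for all $j\geq0$.
\end{itemize}
Every plan has finite \emph{length}, counted up to its last nonzero entry. Deleting the first entry of a plan gives a plan. By the first paragraph, every $c(x)$ begins some plan. Among these choose $p$ with the least $S(p)$, and then with the least length, and set $k_h(x)=h^{-n}(\nabla^np)_0$. By (B2), $|k_h|\leq U$. By \eqref{eq:ds}, the next state has coordinates $(p_{1-n},\dots,p_0)$.

(a) While $x\neq0$, the pair formed by $S(p)$ and the length decreases lexicographically at every step. So $x=0$ after finitely many steps. If $\max_j|c_j|\leq2^{-n}Uh^n$, then $(c,0,0,\dots)$ is a terminal plan and is the one chosen. On this neighborhood $k_h$ is linear and $\max_j|c_j|$ does not increase, which gives stability.

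(b) At each step before arrival, the tail of the coefficient sequence is replaced by a plan with the same nonzero first block and no more sign changes. This cannot increase the number of sign changes of the whole sequence. Now apply (B4).

(c) Backward recursion shows that a terminal plan has $|c_j|\leq CUh^n$, so the corresponding states tend to zero with $h$. Hence the plan chosen for $x_h$ is ideal when $h$ is small. As in Theorem \ref{thm:main}(ii), each coordinate of $x_h$ lies in the range of the same coordinate of $X$ on $[-nh,0]$. Since $|\xi^{(n)}|\leq U$, descending induction on the coordinates gives $X\to x$ uniformly on that interval. The value $k_h(x_h)$ is an average of values in $K(X)$ there, so upper semicontinuity and convexity give the claim.
\end{proof}

For $n=1$ and the relay $v=-U\sign\xi$, the map $k_h(y)$ is $-y/h$ saturated at $\pm U$. This is the law of \cite{drakunov1989,acary2010}, which Theorem \ref{thm:static} thus extends to every order. In general $k_h$ may be discontinuous, and we make no robustness claim for it.

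\section{Second-order comparison}
\label{sec:4}

The law of \cite{ruderman2025a} is
\begin{equation}
v=-\gamma\sign\xi-|\dot\xi|\dot\xi/|\xi|,\qquad\xi\neq0,\label{eq:RE}
\end{equation}
with $K(0)=[-\gamma,\gamma]$ and $\mathcal X=\{\xi\neq0\}\cup\{0\}$. We check the hypotheses of Theorems \ref{thm:main} and \ref{thm:nos} for any $D_0<\gamma$, the range anticipated in \cite{ruderman2025c}. Put $\gamma_0=\gamma-D_0$ and, by symmetry, let $\xi>0$.

While $\dot\xi\geq0$ we have $\ddot\xi\leq-\gamma_0$. So $\dot\xi\leq0$ from some time $t_1$ on, and both $t_1$ and $\bar\xi=\xi(t_1)$ are bounded in terms of $X(0)$. After $t_1$, the functions $\zeta=-\ln\xi$ and $w=\dot\xi^2/\xi$ satisfy
\[
\ddot\zeta=(\gamma-\hat d)e^\zeta,\qquad\dot w=\frac{|\dot\xi|}\xi\bigl(2(\gamma-\hat d)-w\bigr),
\]
and $v=w-\gamma$. The first equation gives $\dot\zeta^2\geq2\gamma_0(e^\zeta-1/\bar\xi)$, so $\xi$ reaches zero within time $\pi\sqrt{\bar\xi/(2\gamma_0)}$. The second gives $w\leq\max\{w(t_1),2(\gamma+D_0)\}$, so $\dot\xi$ vanishes at the same instant. The solution cannot leave zero. By the sign of $\ddot\xi$ it would have to do so with nonzero velocity, and then $\dot\xi^2/|\xi|$ would not be integrable.

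For $n=2$ we have $\Pi=(q+q^2)/2$, and Lemma \ref{lem:Q} gives
\[
Q=1+\frac3N(1-q^N)+\Bigl(\frac3{2N}+\frac{17}{4N^2}\Bigr)(1-q^N)^2,
\]
with $\eta=12/N+17/N^2$ and $L=(2N+5)h$. During the approach the model step is elementary, as observed for $\hat d=0$ in \cite{ruderman2025c}. For constant $\hat d$ the quantity $I=(w-2(\gamma-\hat d))/\xi$ is conserved, and $r=\sqrt\xi$ obeys the linear equation $\ddot r=Ir/4$ until it vanishes.

Let $\|d\|_\infty\leq D<\gamma$, choose $N$ with $D_0=(1+\eta)D<\gamma$, and start the plant at rest at $y(0)>0$ with the standard prehistory. For every $h>0$, Theorem \ref{thm:main} gives the following.
\begin{itemize}
\item The control satisfies $-\gamma\leq u\leq\gamma+2D_0$.
\item Up to a residual of order $Nh^2D$, the output decreases monotonically to zero by the time $\pi\sqrt{y(0)/(2\gamma_0)}+3h$.
\item For $d=0$ there is no residual and no overshoot. The total variation of $u$ is at most $4\gamma$, since $w$ increases from $0$ to at most $2\gamma$.
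\item For constant $d$ the state reaches the origin exactly, in finite time, and the control becomes constant.
\end{itemize}
In comparison, the regularization of \cite{ruderman2025b} with layer width $\mu$ needs no memory, but it converges only asymptotically, oscillates about the set point, and leaves the static error $\mu d/\gamma$.

\section{Conclusions}
\label{sec:5}

Any feedback that stabilizes a perturbed integrator chain in finite time has a sampled implementation whose output is the variation-diminishing spline of a model trajectory, plus a residual that depends only on the disturbance. Amplitude, monotonicity and finite-time convergence pass to the spline exactly, and in steady state the control varies at most $1+\eta$ times as much as the disturbance. The costs are memory, the integration of the model over each period, and a reduction of the disturbance range by the factor $1+\eta$. The resulting trade-off between margin and accuracy has the best possible order. The effect of numerical errors in the model was not analyzed, and it remains open whether the robust statements can be obtained without memory.

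\end{document}
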